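\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\rgrad}{\mathrm{grad}\,}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{On the Optimal Oracle Complexity of Riemannian Nonsmooth Composite Problems under a One-Sided Descent Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Jiang, Liu, and So proved that a Riemannian inexact augmented Lagrangian (RiAL) method reaches an $\eps$-stationary point of $f+h\circ\cA$ within $\cO(\eps^{-3})$ oracle calls. They assume a one-sided descent inequality for $f$ instead of a Lipschitz gradient. We determine how far this bound can be improved under their assumptions, when the dimension is unrestricted. First, no inner solver, even a randomized one, improves the order $\eps^{-3}$ as long as the method keeps its parameter schedule, warm start, and stopping test. This holds already for a concave $f$ on a sphere. Second, for arbitrary algorithms with stationarity tolerance $\eps$ and feasibility tolerance $\delta\in[\eps^\alpha,\eps]$, where $\alpha\ge1$ is fixed, the optimal complexity is $\Theta(\eps^{-3/2}\delta^{-1})$. It becomes $\Theta(\eps^{-1}\delta^{-1})$ if $h$ is known in advance.
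\end{abstract}

\section{Introduction}
Our subject is the number of oracle calls needed to find an approximate stationary point of
\begin{equation}\label{prob}
\min_{x\in\cM}\ \{\Phi(x):=f(x)+h(\cA(x))\}.
\end{equation}
Here $\cM$ is an embedded submanifold of a Euclidean space, $f$ is of class $C^1$, $\cA$ is a smooth mapping, and $h$ is convex and Lipschitz. The standard example is sparse principal component analysis, in which $f$ is concave and $h$ is a norm.

For linear $\cA$, smoothing \cite{beckrosset} and augmented Lagrangian (AL) methods \cite{deng} find an $\eps$-stationary point with $\cO(\eps^{-3})$ calls. Xu, Jiang, Liu, and So \cite{xjls} obtained this order for nonlinear $\cA$ with a Riemannian inexact AL (RiAL) method. It takes classical dual steps and solves its subproblems by Riemannian gradient descent (RGD). The only curvature condition they place on $f$ is
\begin{equation}\label{descent}
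f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac{L}{2}\|x'-x\|^2,\qquad x,x'\in\cM.
\end{equation}
This holds for every concave $f$, however negative its curvature.

Faster rates are known when $\nabla f$ is Lipschitz. In Euclidean space, $\cO(\eps^{-5/2})$ calls suffice, by accelerating either the solution of a smoothed problem \cite{kong} or the dual update of an AL method \cite{lideng}. On compact manifolds, a splitting method needs $\cO(\eps^{-2})$ iterations when $\cA$ is the identity and $(\cM,h)$ satisfies a compatibility condition \cite{si}. The closest lower bounds also concern functions with Lipschitz gradients. They are $\Omega(\eps^{-2})$ for smooth minimization \cite{carmon}, its refinement under affine constraints \cite{liu}, and $\Omega(\eps^{-5/2})$ for game stationarity in smooth nonconvex--concave minimax problems, proved for deterministic \cite{pan} and zero-respecting \cite{zhang} methods. These results leave two questions open. \emph{Can a better inner solver lower the bound of \cite{xjls} under its own assumptions? What is the best bound that any method can attain under them?}

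\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{Dimension-free bounds for problem \eqref{prob}. In the last two rows, $\eps^\alpha\le\delta\le\eps$.}\label{tab}
\begin{tabular}{l|l|c|l}
\hline
Method & Condition on $f$ & Complexity & Source\\ \hline
Fast LRALM (Euclidean) & Lipschitz gradient & $\cO(\eps^{-5/2})$ & \cite{lideng}\\
RiAL with RGD & \eqref{descent} & $\cO(\eps^{-3})$ & \cite{xjls}\\ \hline
RiAL with any inner solver & \eqref{descent} & $\Omega(\eps^{-3})$ & Theorem \ref{thA}\\
Best method, $h$ known & \eqref{descent} & $\Theta(\eps^{-1}\delta^{-1})$ & Theorems \ref{thB}, \ref{thC}\\
Best method, $h$ given by its prox & \eqref{descent} & $\Theta(\eps^{-3/2}\delta^{-1})$ & Theorems \ref{thB}, \ref{thC}\\ \hline
\end{tabular}
\end{table}

We answer both questions for problems of unrestricted dimension; see Table \ref{tab}. The answer to the first is no. If RiAL keeps its schedule, warm start, and stopping test, then RGD is an optimal inner solver. For the second, we give the feasibility residual its own tolerance $\delta$, with $\eps^\alpha\le\delta\le\eps$ for a fixed $\alpha$. The analysis of \cite{xjls}, run with initial penalty $\eps/\delta$, then gives $\cO(\eps^{-2}\delta^{-1})$. We show that other methods can improve this by a factor of order $\sqrt\eps$ and no more. The lower bounds hold for randomized algorithms. Those in the third and fourth rows of the table are attained on spheres, and the last one in Euclidean space.

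Rescaling a known hard function does not prove these bounds. The $\sigma$-smooth function of \cite{carmon} is a chain of about $\sigma\eps^{-2}$ links, and its natural splitting into convex and concave parts has gradients of size $\sqrt\sigma$. Keeping both parts $\cO(1)$-Lipschitz limits that chain to about $\eps^{-2}$ links. We instead arrange chains in a tree. Each chain switches itself off after use, so that it no longer contributes to either gradient.

Several other devices are borrowed. Randomly rotated zero-chains follow \cite{carmon,woodworth}, and chains are inserted into chains in \cite{litian}. Long consensus paths appear in \cite{sunhong,liu}, and the splitting of a path into odd and even links against a proximal oracle appears in \cite{woodworth}. A correction acting on the two ends of each path is used in \cite{pan}; our function $g$ has a similar purpose. The upper bound is a short combination of known methods \cite{dp,chen,kim}.

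\section{Notation and Preliminaries}
Norms are Euclidean, and $\cM$ carries the induced metric. We write $\mathrm T_x\cM$ for a tangent space, $\rgrad f(x)=\proj_{\mathrm T_x\cM}\nabla f(x)$ for the Riemannian gradient, and $\mathrm R_x$ for a retraction. The Moreau envelope of $h$ is $M_{\lambda h}(y)=\min_u\{h(u)+\|u-y\|^2/(2\lambda)\}$, and the minimizer is $\prox_{\lambda h}(y)$. The Huber function $H_{T,c}$ is the envelope of $c\|\cdot\|$ with $\lambda=1/T$, so that
\[
\nabla H_{T,c}(v)=\min\{T\|v\|,c\}\,v/\|v\|,\qquad \nabla H_{T,c}(0)=0 .
\]
For a closed convex set $\cK$, the proximal mapping of $\lambda\,\dist(\cdot,\cK)$ moves $y$ toward $\proj_\cK(y)$ by the distance $\min\{\lambda,\dist(y,\cK)\}$. We use two known results.

\begin{theo}[{\cite[Chapters 6 and 10]{beck}}]\label{moreau}
Let $h$ be convex and $L$-Lipschitz. Then $M_{\lambda h}$ is convex and $L$-Lipschitz, and $h-\lambda L^2/2\le M_{\lambda h}\le h$. Its gradient is $\lambda^{-1}$-Lipschitz and satisfies
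$\nabla M_{\lambda h}(y)=(y-\prox_{\lambda h}(y))/\lambda\in\partial h(\prox_{\lambda h}(y))$.
\end{theo}

\begin{theo}[\cite{kim}]\label{ogm}
Let $\Psi$ be a convex function on a Euclidean space that has an $L_\Psi$-Lipschitz gradient and attains its minimum. After $j$ gradient evaluations, the method OGM-G started at $v_0$ returns a point $v$ with
$\|\nabla\Psi(v)\|^2\le4L_\Psi(\Psi(v_0)-\min\Psi)/(j+1)^2$.
\end{theo}

\section{The Hard Instances and Their Oracle Complexity}
We first recall the RiAL method, then construct one family of functions, and finally derive all the lower bounds from it.

\subsection{The RiAL Method with an Arbitrary Inner Solver}\label{sec:rial}
The method of \cite{xjls} starts from $x_1\in\cM$ and $z_1=0$. Given $\sigma_1,\eps_1>0$ and $b>1$, it uses $\sigma_k=\sigma_1b^{k-1}$, $\eps_k=\eps_1b^{1-k}$, and
\[
\cL_k(x):=f(x)+M_{h/\sigma_k}(\cA(x)+z_k/\sigma_k).
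\]
Iteration $k$ finds $x_{k+1}\in\cM$ with
\begin{equation}\label{test}
\|\rgrad\cL_k(x_{k+1})\|\le\eps_k
\end{equation}
and sets $y_{k+1}=\prox_{h/\sigma_k}(\cA(x_{k+1})+z_k/\sigma_k)$ and $z_{k+1}=z_k+\sigma_k(\cA(x_{k+1})-y_{k+1})$.

As in \cite{xjls}, the warm start is tested first: if $x_k$ passes \eqref{test}, then $x_{k+1}=x_k$. Otherwise an \emph{inner solver} returns any point that passes. The solver may be randomized, may query the oracle anywhere, and may remember all earlier answers. The warm-start rule matters, since without it a solver could attack \eqref{prob} directly during an early iteration whose test is vacuous.

\subsection{The Hard Instances}
Fix $C^\infty$ functions on $\R$ as follows.
\begin{itemize}\itemsep0pt
\item $\psi$ is nondecreasing, equals $0$ on $(-\infty,2]$, and equals $1$ on $[3,\infty)$.
\item $I\ge0$ and $0\le I'\le10$, with $I'=10$ on $[-36,36]$ and $I'=0$ outside $[-37,37]$. We put $g(a):=10a-I(a)+I(0)$. Thus $g=0$ on $[-36,36]$, $g'\ge0$, and $g'+I'=10$.
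\item $S$ is nondecreasing, zero on $(-\infty,1]$, and constant on $[4,\infty)$. On $[2,3]$ it satisfies $S'\ge8+\|\psi'\|_\infty(\|I\|_\infty+1)$.
\item $\phi$ is even, convex, and zero on $[-1,1]$, with $\phi''\le1$ and $\phi'(t)\ge t-2$ for $t\ge0$.
\item $J'$ has compact support, $J'(0)=1$, and $J'(t)\ge1+t$ for all $t\le3$.
\end{itemize}
Fix $\kappa\in(0,1/2]$ with $2\kappa\,(\|I\|_\infty+\|S\|_\infty(1+\|I\|_\infty))\le1$.

The parameters are integers $D,N\ge1$ and reals $\gamma>0$, $\tau\ge2/\kappa$, $\eta\in(0,1/2]$, and $\Lambda$. The letter $C$ denotes constants that depend on $D$ only. We take $\Lambda$ large in terms of $D$ and $\eta$ only. Put
\[
Z=\frac1{2\Lambda\gamma},\quad Y=\frac Z{2N},\quad n=\Big\lfloor\frac{Z^2}{\Lambda^2}\Big\rfloor,\quad m=2\Big\lfloor\frac{\kappa\tau}2\Big\rfloor,\quad r_\ell=\gamma\tau^{-\ell},\quad T_\ell=\Lambda\tau^\ell .
\]
Then $\kappa/2\le m/\tau\le\kappa$ and $\Lambda\gamma Y=1/(4N)$. We always require
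\begin{equation}\label{standing}
\Lambda(N+\sqrt m)\le Y,\qquad\text{that is,}\qquad 4\Lambda^2\gamma N(N+\sqrt m)\le1 .
\end{equation}
This implies $\gamma\le\Lambda^{-2}$ and $n\ge Z^2/(2\Lambda^2)\ge1$.

\paragraph{A function on a tree.}
The root $\emptyset$ has children $(1),\dots,(n)$, which have level $0$. Each node $\nu$ of level $|\nu|<D$ has children $(\nu,1),\dots,(\nu,m)$, and the nodes of level $D$ are the leaves. We write $\hat\nu$ for the parent of $\nu$, and $\nu^-,\nu^+$ for its left and right neighbors among its siblings. One extra node $(0)$ of level $0$, without parent or children, serves as $(1)^-$. The \emph{predecessor} of $\nu\ne(0)$ is $\mu^-$, where $\mu$ is the deepest node among $\nu$ and its ancestors that has a left neighbor. Distinct nodes of one level have distinct predecessors.

Each node other than the root carries two variables $t_\nu,a_\nu$. When a neighbor is missing, we read $\psi(t_{\nu^-})=1$, $I(a_{\nu^-})=0$, and $S(t_{\nu^+})=0$. Let $\Gamma_\emptyset=1$, and for $\nu\neq(0)$ let
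\[
\Gamma_\nu=\Gamma_{\hat\nu}\,\psi(t_{\nu^-})\,(1-\psi(t_\nu)),\qquad
E_\nu=\psi\Big(\frac4m\sum_{i=1}^m\psi(t_{(\nu,i)})\Big),
\]
with $E_\nu=1$ for leaves. Define
\begin{align*}
P_\nu&=\Gamma_\nu E_\nu I(a_\nu)+\Gamma_{\hat\nu}S(t_\nu)\,(1+I(a_{\nu^-})),\\
P^\circ&=J(t_{(0)})+\sum_{\nu\ne(0)}\tau^{-|\nu|}P_\nu,\qquad
P=P^\circ+\sum_{|\nu|\ge1}\tau^{-|\nu|}\,(g(a_\nu)-\phi(t_\nu)).
\end{align*}
We call $\nu$ \emph{on} if $t_\nu>3$. Informally, $\Gamma_\nu=1$ marks the node being worked on. It is pushed away from $0$ once more than half of its children are on. When it is on itself, its subtree is switched off and relaxes toward $0$. Below, $\partial_\nu$ is the gradient in $(t_\nu,a_\nu)$.

\begin{lem}\label{lem:P}
We have $|P^\circ|\le Cn$ and $\|\partial_\nu P^\circ\|\le C\tau^{-|\nu|}$, and
$|\nabla^2P[\xi,\xi]|\le C\sum_\nu\tau^{-|\nu|}\|\xi_\nu\|^2$ for every direction $\xi=(\xi_\nu)$. On each level, at most $1+3\,\#\{\mu:t_\mu>1\}$ nodes have $\partial_\nu P^\circ\ne0$. If $|\nu|\ge1$ and $\Gamma_{\hat\nu}=0$, then $\partial_\nu P^\circ=0$.
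\end{lem}
\begin{proof}
Each $P_\nu$ is bounded and $\sum_\nu\tau^{-|\nu|}\le Cn$, which bounds $P^\circ$. Let $\mathcal N_\nu$ consist of $\nu$, its ancestors, and their left neighbors. Each summand of $P_\nu$ is a product of at most $2D+4$ bounded factors. Apart from $E_\nu$, each factor depends on one variable of a node in $\mathcal N_\nu$ and has bounded first and second derivatives. By the product rule and the Cauchy--Schwarz inequality, for $j=1,2$ the $j$th derivative of $P_\nu$ along $\xi$ is bounded by
\[
C\sum_{\mu\in\mathcal N_\nu}\|\xi_\mu\|^j+\frac Cm\sum_{\hat\mu=\nu}\|\xi_\mu\|^j .
\]
A node $\mu$ lies in $\mathcal N_\nu$ for at most $2m^i$ nodes $\nu$ of level $|\mu|+i$. Summing with weights $\tau^{-|\nu|}$ and using $\kappa/2\le m/\tau\le\kappa$ gives both derivative bounds, since $J',J'',g'',\phi''$ are bounded.

For $\nu\ne(0)$, the derivative of $P^\circ$ in $t_\nu$ vanishes unless $t_\nu>1$. The derivative in $a_\nu$ vanishes unless $t_{\nu^+}>1$ or $\Gamma_\nu\ne0$, and $\Gamma_\nu\neq0$ forces $t_\mu>2$ at the predecessor $\mu$. This gives the count. Finally, for $|\nu|\geq1$, every summand of $P^\circ$ that involves $t_\nu$ or $a_\nu$ has the factor $\Gamma_{\hat\nu}$, which involves neither.
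\end{proof}

Define the \emph{force} on $\nu$ by
\[
F_\nu=F^0_\nu+\tau^{|\nu|}(\partial_{t_\nu}+\partial_{a_\nu})P^\circ,\qquad
F_\nu^0=\begin{cases}-t_\nu,&|\nu|=0,\\ g'(a_\nu)-\phi'(t_\nu),&|\nu|\ge1.\end{cases}
\]

\begin{lem}\label{lem:force}
Suppose that $a_\nu=t_\nu$ on level $0$ and $F_{(0)}<1$. Then $(0)$ is on. Suppose further that $\Gamma_\mu=1$ and that $|F_\nu|\le3$ for all children $\nu$ of $\mu$, where $\mu$ may be the root. Then either all these children are on, or one of them has $\Gamma_\nu=1$ and $E_\nu<1$ while the others have $\Gamma_\nu=0$.
\end{lem}
\begin{proof}
Every $P_\nu$ is nondecreasing in $(t_{(0)},a_{(0)})$. Hence $t_{(0)}\le3$ would give $F_{(0)}\ge J'(t_{(0)})-t_{(0)}\ge1$.

Let $\nu$ be a child of $\mu$. All factors in the terms $P_\lambda$ are nonnegative, and all except $1-\psi(t_\nu)$ are nondecreasing in $(t_\nu,a_\nu)$. That factor occurs only in the first summand of $P_\nu$ and in the terms of the descendants of $\nu$. These descendants have total weight at most $2\kappa\tau^{-|\nu|}$. By the choice of $\kappa$,
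\[
F_\nu\ge F^0_\nu+S'(t_\nu)-\psi'(t_\nu)(\|I\|_\infty+1)+(\Gamma_\nu E_\nu+S(t_{\nu^+}))\,I'(a_\nu).
\]
If $t_\nu\le3$, then $F_\nu^0\ge-3$ and $F^0_\nu+I'(a_\nu)\ge7$. So $t_\nu\in[2,3]$ would give $F_\nu\ge5$. If $t_\nu<2$ and $\nu^+$ were on, then $S(t_{\nu^+})\ge1$ would give $F_\nu\ge7$. Thus the children that are on form an initial segment, and the rest have $t_\nu<2$. If the rest is nonempty, its first member has $\Gamma_\nu=1$, and all other children have $\Gamma_\nu=0$. For that member, $E_\nu=1$ would again give $F_\nu\ge7$.
\end{proof}

\paragraph{Embedding.}
For each level we choose an orthonormal family in $\R^d$. It contains $N$ vectors $e_{\nu,1},\dots,e_{\nu,N}$ for each leaf, and one vector $e_\nu$ for each other node. Let $\Xi$ be the total number of these vectors, and let $B=\lceil N/3\rceil$. For a leaf, put
\[
c_\nu=\frac1{\sqrt N}\sum_{i=1}^Ne_{\nu,i},\quad
e^{\rm in}_\nu=\frac{\sqrt N}B\sum_{i\le B}e_{\nu,i},\quad
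e^{\rm out}_\nu=\frac{\sqrt N}B\sum_{i>N-B}e_{\nu,i},
\]
and $v_{\nu,i}=e_{\nu,i}-e_{\nu,i+1}$ for $1\le i<N$. The differences $e^{\rm in}_\nu-c_\nu$ and $e^{\rm out}_\nu-c_\nu$ lie in the span of the $v_{\nu,i}$ and have norm at most $\sqrt2$. For the other nodes, put $c_\nu=e_\nu^{\rm in}=e_\nu^{\rm out}=e_\nu$.

The cutoff $\chi(u)=(1-\psi(1+\|u\|/Z))\,u$ equals $u$ for $\|u\|\le Z$ and vanishes for $\|u\|\ge2Z$. It satisfies $\|\chi'\|\le C$ and $\|\chi''\|\le C/Z$. For $p=(p_0,\dots,p_D)\in(\R^d)^{D+1}$, set
\[
u_\ell=p_\ell/r_\ell,\qquad a_\nu=\langle e^{\rm in}_\nu,\chi(u_{|\nu|})\rangle,\qquad t_\nu=\langle e^{\rm out}_\nu,\chi(u_{|\nu|})\rangle .
\]
With $W_\ell=\frac12(H_{T_\ell,1}-H_{T_\ell,1/(4N)})$, define
\[
Q(p)=\gamma^2P(t,a),\qquad q(p)=\sum_{\ell=1}^DH_{T_\ell,1}(p_\ell),\qquad
G(p)=\tfrac12\|p_0\|^2+\sum_{\ell=1}^DW_\ell(p_\ell)-Q(p).
\]
Each $W_\ell$ is nonnegative, convex, and coercive, because it vanishes at $0$ and
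\begin{equation}\label{wall}
\nabla W_\ell(p_\ell)=\gamma\omega_\ell u_\ell,\qquad \omega_\ell\|u_\ell\|=\tfrac\Lambda2\big(\min\{\|u_\ell\|,2Z\}-Y\big)_+ .
\end{equation}
Here $\omega_\ell=0$ for $\|u_\ell\|\le Y$. Finally, with $\theta=r_D/(4\sqrt\Xi)$ and $j=1,2$, let
\[
\cK_j=\{y\in\R^d:\ \|y\|\le1,\ |\langle v_{\nu,i},y\rangle|\le\theta\text{ for all leaves $\nu$ and all }i\equiv j\ (\mathrm{mod}\ 2)\}.
\]
The vectors $v_{\nu,i}$ that occur in one $\cK_j$ are mutually orthogonal.

\begin{lem}\label{lem:G}
We have $|Q|\le1$, $\|\nabla Q\|\le C/\Lambda$, and $\nabla G(0)=(-\gamma e_{(0)},0,\dots,0)$. Both functions $q\pm G+C\|\cdot\|^2$ are convex.
\end{lem}
\begin{proof}
The cutoff gives $\sum_\nu(t_\nu^2+a_\nu^2)\le CZ^2$. Also $|g'(a)|\le|a|$ and $|\phi'(t)|\le|t|$. By Lemma \ref{lem:P}, $|P|\le CZ^2$, and the gradient of $P$ in the variables of level $\ell$ has norm at most $C\tau^{-\ell}Z$. Hence $|Q|\le C\gamma^2Z^2\le1$ and $\|\nabla Q\|\le C\gamma Z\le C/\Lambda$. Near the origin $P=J(t_{(0)})$, which gives $\nabla G(0)$.

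The chain rule, the gradient bound just obtained, and Lemma \ref{lem:P} yield
\[
|\nabla^2Q(p)[\xi,\xi]|\le C\sum_{\ell:\,\|u_\ell\|<2Z}\tau^\ell\|\xi_\ell\|^2 .
\]
For $\ell\ge1$, the condition $\|u_\ell\|<2Z$ says that $T_\ell\|p_\ell\|<1$. There the Hessian of $H_{T_\ell,1}$ is $\Lambda\tau^\ell$ times the identity. So $\frac12q\pm Q+C\|p_0\|^2$ has a Lipschitz gradient and a positive semidefinite Hessian almost everywhere, and is therefore convex. The claim follows because $\frac12q\pm\sum_\ell W_\ell$ is convex.
\end{proof}

\subsection{Oracle Complexity}
We use the oracle and the stationarity notion of \cite{xjls}, but allow the two residuals different tolerances.

\begin{definition}
One \emph{oracle call} takes $x\in\cM$, a point $y$, and $\lambda>0$. It returns $f(x)$, $\nabla f(x)$, $\cA(x)$, $\nabla\cA(x)$, and $\prox_{\lambda h}(y)$. The manifold, its retraction, and $x_1$ are given to the algorithm.
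\end{definition}

\begin{definition}
A point $x\in\cM$ is \emph{$(\eps,\delta)$-stationary} if some $y$ and $z\in\partial h(y)$ satisfy
\[
\|\proj_{\mathrm T_x\cM}(\nabla f(x)+\nabla\cA(x)^\top z)\|\le\eps,\qquad\|\cA(x)-y\|\le\delta .
\]
It is \emph{$\eps$-stationary} if this holds with $\delta=\eps$.
\end{definition}

For $L\ge1$, let $\mathcal P(L)$ be the class of instances, in any dimension, that satisfy the following.

\begin{assumption}\label{ass}
(i) The set $\Omega=\{x\in\cM:\Phi(x)\le\Phi(x_1)+1\}$ is compact, $\|\nabla f\|\le L$ on $\Omega$, and $\Phi(x_1)-\inf_\cM\Phi\le L$.
(ii) The $C^1$ function $f$ satisfies \eqref{descent}, and $h$ is convex and $L$-Lipschitz.
(iii) On the convex hull of $\cM$, the Jacobian $\nabla\cA$ is bounded by $L$ and $L$-Lipschitz.
(iv) For $x\in\Omega$ and $v\in\mathrm T_x\cM$, we have $\|\mathrm R_x(v)-x\|\le L\|v\|$ and $\|\mathrm R_x(v)-x-v\|\le L\|v\|^2$.
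\end{assumption}

These are the hypotheses of \cite{xjls}, with a common bound on the constants that enter their estimate. The margin $1$ in $\Omega$ is a normalization; all level sets of our hard instances are compact.

We first show that approximate stationarity forces the last node of level $0$ to be on.

\begin{lem}\label{lem:stat}
For $j=1,2$, let $\|y_j-p_D\|\le\gamma/T_D$ and $z_j\in\partial\,\dist(\cdot,\cK_j)(y_j)$. If
$\|\nabla G(p)+(0,\dots,0,z_1+z_2)\|<\gamma$, then $t_{(n)}>3$.
\end{lem}
\begin{proof}
Write $V_\ell=\gamma^{-1}\nabla_{p_\ell}Q$. On level $0$ we have $\|u_0-V_0\|<1$, and $\|V_0\|\le C\sqrt n\le CZ/\Lambda$ by Lemma \ref{lem:P}. So $\|u_0\|<Z$, and $|F_\nu|=|\langle V_0-u_0,e_\nu\rangle|<1$ on this level. Suppose that $(n)$ is not on. Lemma \ref{lem:force} then proves the case $\ell=0$ of the following statement.
\begin{quote}
$(*)_\ell$\quad One node $\mu$ of level $\ell$ has $\Gamma_\mu=1$ and $E_\mu<1$, and $\Gamma$ vanishes at the other nodes of that level where it is defined.
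\end{quote}
Leaves have $E_\mu=1$, so $(*)_D$ is false. It remains to derive $(*)_\ell$ from $(*)_{\ell-1}$ for $1\le\ell\le D$.

Let $\mu$ be the node in $(*)_{\ell-1}$. Since $E_\mu<1$, its children are not all on. The other nodes of level $\ell$ have $\Gamma_\nu=0$. By Lemma \ref{lem:force}, it suffices to prove $|F_\nu|\le3$ on level $\ell$.

We drop the index $\ell$, and put $z=z_1+z_2$ if $\ell=D$ and $z=0$ otherwise. By \eqref{wall}, the residual
\[
\zeta:=\omega u-V+z/\gamma
\]
has norm less than $1$. Only the $m$ children of $\mu$ can have $\partial_\nu P^\circ\ne0$ on this level. With $U=\min\{\|u\|,2Z\}$, this gives $\|V\|\le C(U+\sqrt m)$. Next, $0\in\cK_j$ gives $\langle z_j,y_j\rangle\ge\dist(y_j,\cK_j)$. Since $\|z_j\|\le1$ and $\gamma/T_D=r_D/\Lambda$, for $\ell=D$ we get
\begin{equation}\label{zu}
\langle z,u\rangle\ge r_D^{-1}\big(\dist(p_D,\cK_1)+\dist(p_D,\cK_2)\big)-4/\Lambda .
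\end{equation}

\emph{Step 1: the cutoff is inactive.} If $\|u\|>2Y$, then $U\ge2Y$. Pairing $\zeta$ with $u/\|u\|$ and using \eqref{wall}, \eqref{zu}, and \eqref{standing} gives
\[
1>\Lambda U/4-C(U+\sqrt m)-8N\ge(\Lambda/4-C)U,
\]
which is false for large $\Lambda$. Hence $\|u\|\le2Y\le Z$. It follows that $\|V\|\le CY$, that $V$ lies in the span of the orthonormal family, and that $\langle V,c_\nu\rangle=F_\nu$.

\emph{Step 2: each leaf is nearly constant along its path.} If $\ell=D$, let $w_\nu$ be the projection of $u$ onto the span of $v_{\nu,1},\dots,v_{\nu,N-1}$. Otherwise let $w_\nu=0$. We claim that $w=\sum_\nu w_\nu$ satisfies $\|w\|\le2N$, and we may assume $\ell=D$.

The vector $z_j$ is normal to $\cK_j$ at $\proj_{\cK_j}(y_j)$. This point has norm at most $\|y_j\|\le\gamma(Z+1)<1$, so the ball constraint is inactive there. Thus $z$ lies in the span of the $v_{\nu,i}$.

Let $\Delta_j$ be the vector of the numbers $\langle v_{\nu,i},u\rangle$ with $i\equiv j$. Orthogonality gives $\dist(p_D,\cK_j)\ge r_D(\|\Delta_j\|-1/4)/\sqrt2$. The nonzero Laplacian eigenvalues of a path on $N$ vertices are at least $4\sin^2(\pi/2N)\ge4/N^2$, so $\|\Delta_1\|+\|\Delta_2\|\ge2\|w\|/N$. By \eqref{zu},
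\[
\langle z,w\rangle=\langle z,u\rangle\ge\|w\|/N-1 .
\]
Therefore $\|w\|\ge\langle\zeta,w\rangle\ge-CY\|w\|+(\|w\|/N-1)/\gamma$. The claim follows because $\gamma(CY+1)\le1/(2N)$ for large $\Lambda$.

\emph{Step 3: the term $\omega u$ is small.} Write $u=\sum_\nu\bar u_\nu c_\nu+w+u^\perp$, where $u^\perp$ is orthogonal to the whole family. The corresponding components of $\zeta$ are
\[
\langle\zeta,c_\nu\rangle=\omega\bar u_\nu-F_\nu,\qquad\zeta^\perp=\omega u^\perp .
\]
Suppose that $|\bar u_\nu|>3\|w_\nu\|$. Then $a_\nu/\bar u_\nu$ and $t_\nu/\bar u_\nu$ lie in $[1/2,3/2]$.

If $\hat\nu\ne\mu$, then $F_\nu=g'(a_\nu)-\phi'(t_\nu)$, and we have $\bar u_\nu F_\nu\le0$. Indeed, for $\bar u_\nu<0$ both $g'(a_\nu)$ and $-\phi'(t_\nu)$ are nonnegative. For $\bar u_\nu>0$, the inequality $g'(a_\nu)>0$ forces $a_\nu>36$, hence $t_\nu>12$ and $\phi'(t_\nu)\ge10\ge g'(a_\nu)$. If $\hat\nu=\mu$, then $|F_\nu+\phi'(t_\nu)|\le C$, so $\bar u_\nu F_\nu\le0$ as soon as $|\bar u_\nu|$ also exceeds a constant $C$.

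Whenever $\bar u_\nu F_\nu\le0$, we have $\omega|\bar u_\nu|\le|\langle\zeta,c_\nu\rangle|$. The remaining coefficients $\bar u_\nu$ form a vector of norm at most $3\|w\|+C\sqrt m$. By Step 2 and \eqref{standing},
\[
\omega\|u\|\le\|\zeta\|+\omega(4\|w\|+C\sqrt m)\le1+\omega Y/2 .
\]
Since $\omega>0$ only if $\|u\|>Y$, this gives $\omega\|u\|\le2$. Hence $|F_\nu|\le\omega\|u\|+\|\zeta\|\le3$.
\end{proof}

Next, we show that no algorithm can turn this node on quickly.

\begin{lem}\label{lem:info}
Let $K=n(m/2)^DB$, and let $d$ be sufficiently large. Consider a randomized algorithm that makes at most $K$ queries $(p,y_1,y_2)$ and then outputs a point. Each query reveals the germ of $Q$ at $p$ and the projections $\proj_{\cK_j}(y_j)$. For some choice of the orthonormal families, the output has $|t_{(n)}|<1$ with probability at least $3/4$.
\end{lem}
\begin{proof}
We assign ranks to the vectors. Put $B_\ell=(m/2)^{D-\ell}B$, and for $\nu=(i_0,\dots,i_\ell)$ put $o(\nu)=1+\sum_{j\le\ell}(i_j-1)B_j$. Give $e_\nu$ the rank $o(\nu)+B_{|\nu|}$, and give $e_{\nu,i}$ the rank $o(\nu)+\min\{\max\{i-B+1,1\},B\}$. Each variable is formed from vectors of a single rank, which we call its rank. Thus $t_\nu$ has rank $o(\nu)+B_{|\nu|}$, and $a_\nu$ has the same rank except at a leaf, where it has rank $o(\nu)+1$. In particular, $t_{(0)}$ has rank $1$ and $t_{(n)}$ has rank $K+1$.

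For $k\ge1$, let $Q^k$ arise from $Q$ by setting all variables of rank above $k$ to zero. We claim that $Q=Q^k$ on the open set where all variables of rank at least $k$ lie in $(-1,1)$. Since $\psi,S,g,\phi$ vanish on $[-1,1]$, only the factors $I(a_\nu)$ with $a_\nu$ of rank above $k$ can change. Such a factor is multiplied by $S(t_{\nu^+})$ or by $\Gamma_\nu E_\nu$, and both vanish:
\begin{itemize}\itemsep0pt
\item The variable $t_{\nu^+}$ has rank above $k$, so $S(t_{\nu^+})=0$.
\item If $\nu$ is not a leaf, then $t_{(\nu,i)}$ has rank above $k$ for all $i>m/2$, so $E_\nu=0$.
\item If $\nu$ is a leaf with predecessor $\mu$, then $t_\mu$ has rank $o(\nu)\ge k$, so $\Gamma_\nu=0$.
\end{itemize}

Let $\cK_j^k\supseteq\cK_j$ keep the ball constraint and those constraints whose two vectors have rank at most $k$. Draw the families independently and uniformly at random. Run the algorithm, answering query $k$ from $Q^k$ and $\cK^k_j$, and regard the output as query $K+1$.

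Query $k$ then depends only on the random seed and the vectors of rank below $k$. Condition on these. A vector $e$ of rank at least $k$ is uniform on the unit sphere of the orthogonal complement of the vectors of rank below $k$ on its level. Let $y'$ denote the component of $y$ in that complement, and put $\theta'=\min\{1/(4Z\sqrt N),\theta/4,1/(2\sqrt\Xi)\}$. By Chebyshev's inequality,
\begin{equation}\label{good}
|\langle e,y\rangle|\le\theta'\|y'\|
\end{equation}
fails with probability at most $1/(\theta'^2(d-\Xi))$ for each $y$ determined by query $k$. We apply this to $y=\chi(u_\ell)$ on each level $\ell$, and to $y=y_1,y_2$ on level $D$. For large $d$, with probability at least $3/4$, all these inequalities hold for all $k\le K+1$. Assume that they do.

At query $k$, the variables of rank at least $k$ are then bounded by $2Z\sqrt N\theta'\le1/2$. So $Q=Q^k$ near $p$.

Now let $y=y_j$ and $\hat y=\proj_{\cK_j^k}(y)$. The optimality conditions give $(1+\lambda)\hat y=y-v$, where $\lambda\ge0$ and $v$ is a combination of the retained $v_{\nu,i}$. By \eqref{good}, the component of $y$ orthogonal to the whole family has norm at least $\|y'\|/2$. As $\|\hat y\|\le1$, we get $\|y'\|\le2(1+\lambda)$. A discarded $v_{\nu,i}$ is orthogonal to $v$. Its two vectors have ranks differing by at most one, so both ranks are at least $k$. Hence
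\[
|\langle v_{\nu,i},\hat y\rangle|\le2\theta'\|y'\|/(1+\lambda)\le\theta ,
\]
and $\hat y=\proj_{\cK_j}(y)$.

All answers are therefore the true ones, and the output has $|t_{(n)}|\le1/2$. Averaging over the families completes the proof.
\end{proof}

For $N=1$, the construction can be moved to a sphere.

\begin{lem}\label{lem:sphere}
Let $N=1$, let $\cM$ be the unit sphere of points $x=(s,p)\in\R\times(\R^d)^{D+1}$, and let $x_1=(1,0)$. There is a $C^1$ function $f$, whose germ at $x$ is determined by that of $Q$ at $p$, with these properties.
\begin{itemize}\itemsep0pt
\item[(i)] On the unit ball, $f$ is concave and $\|\nabla f\|\le C$.
\item[(ii)] The vector $\rgrad f(x_1)$ lies in the block $p_0$ and has norm $\gamma$.
\item[(iii)] If $\|\rgrad(f+q)(x)\|<\gamma\sqrt{1-\eta^2}$, then $t_{(n)}>3$.
\end{itemize}
\end{lem}
\begin{proof}
Fix a smooth, odd, nondecreasing $\vartheta$ with $\vartheta(s)=s$ on $[0,1/2]$ and $\vartheta=1$ on $[3/4,\infty)$. Put
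\[
\tilde G(x)=\vartheta(s)\,(G(p)-D-3),\qquad f(x)=\tilde G(x)-q(p)-C'\|x\|^2 .
\]
On the unit ball, $|G|\le D+2$ and $\|\nabla G\|\le C$. Since $|\vartheta|\le1$, Lemma \ref{lem:G} bounds $\vartheta\nabla^2G-\nabla^2q$ above by $C$ almost everywhere. The remaining terms of $\nabla^2\tilde G$ are bounded. So (i) holds for a constant $C'$ that depends on $D$ only. Part (ii) follows from the value of $\nabla G(0)$.

On $\cM$ we have $\rgrad(f+q)=\rgrad\tilde G$. Since $\tilde G$ is odd in $s$, we may assume $s\ge0$ in (iii).

Suppose that $\|p\|\ge\eta$. The largest block of $p$ has norm at least $\|p\|/\sqrt{D+1}\ge1/\Lambda$, and $W_\ell$ has radial slope $3/8$ beyond radius $1/\Lambda$. Hence, for large $\Lambda$,
\[
\frac{\langle\nabla G(p),p\rangle}{\|p\|}\ge\frac{3\eta}{8(D+1)}-\frac C\Lambda\ge4\gamma .
\]
The derivative of $\tilde G$ along the unit tangent $(-\|p\|,\,sp/\|p\|)$ is therefore at least $\vartheta'(s)\|p\|+4\gamma s\vartheta(s)$. The first term is at least $\gamma$ if $s\le1/2$, and the second is at least $\gamma$ otherwise. This contradicts the hypothesis.

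So $\|p\|<\eta$ and $s>3/4$. Then $\nabla\tilde G=(0,\nabla G)$, and
\[
\|\rgrad\tilde G\|^2=\|\nabla G\|^2-\langle\nabla G,p\rangle^2\ge(1-\eta^2)\|\nabla G\|^2 .
\]
Thus $\|\nabla G(p)\|<\gamma$. For $N=1$ each $\cK_j$ is the unit ball, so Lemma \ref{lem:stat} applies with $y_j=p_D$ and $z_j=0$.
\end{proof}

On spheres we use $\mathrm R_x(v)=(x+v)/\|x+v\|$, which satisfies Assumption \ref{ass}(iv) with an absolute constant. We can now show that RGD is an optimal inner solver.

\begin{theo}\label{thA}
There is an absolute constant $L$ with the following property. Fix $\sigma_1,\eps_1>0$ and $b>1$. There are $c,\eps_0>0$ such that, for every $\eps\in(0,\eps_0]$ and every inner solver, some instance in $\mathcal P(L)$ satisfies:
\begin{itemize}\itemsep0pt
\item[(i)] $\cM$ is a sphere, $\cA$ is the identity, $h$ is the Euclidean norm of a known block of coordinates, and $f$ is concave on the unit ball;
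\item[(ii)] with probability at least $3/4$, no outer iterate that the RiAL method of Section \ref{sec:rial} produces within $c\,\eps^{-3}$ oracle calls is $\eps$-stationary.
\end{itemize}
\end{theo}
\begin{proof}
Take $D=N=1$, choose $\eta$ with $b\sqrt{1-\eta^2}>1$, and fix $\Lambda$. Let $k$ be the last index with $\eps_k\ge\eps$; for small $\eps$ we have $k\ge2$. Put
\[
\gamma=\eps_{k-1}\in[b\eps,b^2\eps),\qquad\tau=\sigma_k/\Lambda .
\]
Since $\sigma_k\eps_k=\sigma_1\eps_1$, the numbers $\tau$, $m$, and $Y$ have order $\eps^{-1}$, and $n$ has order $\eps^{-2}$. So for small $\eps$, both $\tau\ge2/\kappa$ and \eqref{standing} hold, and $K=nm/2\ge c\,\eps^{-3}$.

Take $f$ from Lemma \ref{lem:sphere} and $h(x)=\|p_1\|$. This instance satisfies (i) and lies in $\mathcal P(L)$ for an absolute $L$. All subgradients of $h$ lie in the block $p_1$. By Lemma \ref{lem:sphere}(ii) and $\gamma>\eps$, the point $x_1$ is not $\eps$-stationary.

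Let $j<k$, and suppose that $x_j=x_1$ and $z_j=0$. Then $\|\rgrad\cL_j(x_j)\|=\gamma\le\eps_j$, so $x_{j+1}=y_{j+1}=x_1$ and $z_{j+1}=0$. By induction, $x_k=x_1$ and $z_k=0$. As $T_1=\sigma_k$, we get $\cL_k=f+q$.

The next iterate must pass \eqref{test} with $\eps_k=\gamma/b<\gamma\sqrt{1-\eta^2}$. By Lemma \ref{lem:sphere}(iii), it has $t_{(n)}>3$. Lemma \ref{lem:info} now gives (ii).
\end{proof}

The constants in the upper bound of \cite{xjls} are uniformly bounded on these instances, so the two bounds match. The proof covers every dual update that leaves $z_k=0$ unchanged when $\cA(x_{k+1})=y_{k+1}$, including damped steps as in \cite{deng}. Since Lemma \ref{lem:info} reveals the whole germ of $Q$, it also covers inner solvers that use generalized Hessians, such as the semismooth Newton solver of \cite{zhou}.

We turn to arbitrary algorithms.

\begin{theo}\label{thB}
For every $\alpha\ge1$ there are $L,c,\eps_0>0$ such that the following holds whenever $0<\eps\le\eps_0$ and $\eps^\alpha\le\delta\le\eps$. A randomized algorithm fails to output an $(\eps,\delta)$-stationary point, with probability at least $3/4$ on some instance in $\mathcal P(L)$, in each of these cases.
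\begin{itemize}\itemsep0pt
\item[(i)] It knows $h$ and makes at most $c\,\eps^{-1}\delta^{-1}$ oracle calls. Here $\cM$ can be taken to be a sphere, $\cA$ the identity, and $f$ concave on the unit ball.
\item[(ii)] It accesses $h$ through the oracle and makes at most $c\,\eps^{-3/2}\delta^{-1}$ calls. Here $\cM$ can be taken to be a Euclidean space and $\cA$ linear.
\end{itemize}
\end{theo}
\begin{proof}
Take $D=\lceil\alpha\rceil$ and $\eta=1/2$, and fix $\Lambda$. Put
\[
T^*=\Lambda(2/\kappa)^D,\qquad\tau=(2/\kappa)(\eps/\delta)^{1/D},\qquad\gamma=2(1+T^*)\eps .
\]
Then $m\le2/\eps$ and $T_D=T^*\eps/\delta$, so that
\begin{equation}\label{tol}
\eps+T_D\delta=\gamma/2 .
\end{equation}
Condition \eqref{standing} holds for $1\le N\le c_0\eps^{-1/2}$, where $c_0=1/(24\Lambda^2(1+T^*))$. Moreover, $K\ge c\,\eps^{-2}\tau^DN\ge cN/(\eps\delta)$. Note also that $\nabla q$ is $T_D$-Lipschitz.

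(i) Take $N=1$, the function $f$ of Lemma \ref{lem:sphere}, and $h=q$. This $h$ is $\sqrt D$-Lipschitz and does not depend on the orthonormal families. The instance lies in $\mathcal P(L)$ for an $L$ that depends on $D$ only. By \eqref{tol}, an $(\eps,\delta)$-stationary point has $\|\rgrad(f+q)\|\le\gamma/2$. Lemmas \ref{lem:sphere}(iii) and \ref{lem:info} give the claim.

(ii) Take $N=\lfloor c_0\eps^{-1/2}\rfloor$, $\cM=(\R^d)^{D+1}$, $\mathrm R_x(v)=x+v$, and $x_1=0$. Define
\[
f=G-q,\qquad\cA(p)=(p,p_D,p_D),\qquad h(y_0,y_1,y_2)=q(y_0)+\dist(y_1,\cK_1)+\dist(y_2,\cK_2).
\]
By Lemma \ref{lem:G}, $f$ satisfies \eqref{descent} with a constant $C$, and $\|\nabla f(p)\|\le\|p_0\|+C$. The function $h$ is $\sqrt{D+2}$-Lipschitz. We also have $\Phi(0)\le1$ and
\[
\Phi(p)\ge\tfrac12\|p_0\|^2+\sum_\ell W_\ell(p_\ell)-1 .
\]
So $\Phi$ is coercive, and the instance lies in $\mathcal P(L)$ for an $L$ that depends on $D$ only.

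Let $p$ be $(\eps,\delta)$-stationary, with witnesses $y=(y_0,y_1,y_2)$ and $z=(\nabla q(y_0),z_1,z_2)$. By \eqref{tol}, $\|y_j-p_D\|\le\gamma/T_D$ for $j=1,2$, and
\[
\|\nabla G(p)+(0,\dots,0,z_1+z_2)\|\le\eps+T_D\|p-y_0\|<\gamma .
\]
Hence $t_{(n)}>3$ by Lemma \ref{lem:stat}. One query of Lemma \ref{lem:info} answers one oracle call, and the claim follows.
\end{proof}

In both theorems, the hard $f$ has negative curvature of order $T_D$, which \eqref{descent} permits. When $T_D$ is unbounded, our lower bounds therefore make no claim about classes with a uniformly Lipschitz gradient.

\section{A Matching Upper Bound}
Both orders in Theorem \ref{thB} are attained by a smoothed prox-linear method \cite{dp} that works on tangent spaces as in \cite{chen}. Given an instance in $\mathcal P(L)$ and $0<\delta\le\eps\le1$, put $\sigma=2L^2/\delta$ and $\beta=6L^4\eps/\delta$. Iteration $k$ has three steps.
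\begin{enumerate}\itemsep0pt
\item On $\mathrm T_{x_k}\cM$, form the model
\[
\Psi_k(v)=f(x_k)+\langle\nabla f(x_k),v\rangle+M_{h/\sigma}(\cA(x_k)+\nabla\cA(x_k)v)+\tfrac\beta2\|v\|^2 .
\]
\item Obtain $v_k$ by $\lceil3\eps^{-1/2}\rceil$ steps of OGM-G on $\Psi_k$, starting from $0$.
\item If $\max\{\|\nabla\Psi_k(v_k)\|,\beta\|v_k\|\}\le\eps/2$, return $x_k$. Otherwise set $x_{k+1}=\mathrm R_{x_k}(v_k)$.
\end{enumerate}

\begin{theo}\label{thC}
On every instance in $\mathcal P(L)$, this method returns an $(\eps,\delta)$-stationary point. It evaluates $f$, $\cA$, and their derivatives at $\cO(\eps^{-1}\delta^{-1})$ points, and the proximal mapping at $\cO(\eps^{-3/2}\delta^{-1})$ points. The constants depend on $L$ only.
\end{theo}
\begin{proof}
Suppose that the method stops at $x_k$. Put $w=\cA(x_k)+\nabla\cA(x_k)v_k$, $y=\prox_{h/\sigma}(w)$, and $z=\sigma(w-y)\in\partial h(y)$. The tangent projection of $\nabla f(x_k)+\nabla\cA(x_k)^\top z$ equals $\nabla\Psi_k(v_k)-\beta v_k$, which has norm at most $\eps$. Also $\|\cA(x_k)-y\|\le L\|v_k\|+L/\sigma\le\delta$. So the output is correct.

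The model $\Psi_k$ is $\beta$-strongly convex, and its gradient has Lipschitz constant $\beta+\sigma L^2=\beta(1+1/(3\eps))$. Let $\Delta_k=\Psi_k(0)-\min\Psi_k$. Theorem \ref{ogm} gives $\|\nabla\Psi_k(v_k)\|^2\le\beta\Delta_k$. Strong convexity then gives
\[
\Psi_k(v_k)\le\Psi_k(0)-\Delta_k/2,\qquad\beta\|v_k\|\le(1+\sqrt2)\sqrt{\beta\Delta_k}.
\]
Thus $\Delta_k>\eps^2/(36\beta)$ whenever the method does not stop.

Let $\Phi_\sigma=f+M_{h/\sigma}\circ\cA$, so that $\Phi-1\le\Phi_\sigma\le\Phi$ by Theorem \ref{moreau}. For $x\in\Omega$ and $v\in\mathrm T_x\cM$, Assumption \ref{ass} yields
\begin{align*}
f(\mathrm R_x(v))-f(x)-\langle\nabla f(x),v\rangle&\le\tfrac32L^3\|v\|^2,\\
\|\cA(\mathrm R_x(v))-\cA(x)-\nabla\cA(x)v\|&\le\tfrac32L^3\|v\|^2 .
\end{align*}
Since $\beta\ge6L^4$, every step taken from a point $x_k\in\Omega$ satisfies
\[
\Phi_\sigma(x_{k+1})\le\Psi_k(v_k)\le\Phi_\sigma(x_k)-\eps^2/(72\beta).
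\]
By induction, all iterates lie in $\Omega$. The method therefore stops within $1+72\beta(L+1)\eps^{-2}=\cO(\eps^{-1}\delta^{-1})$ iterations. Each iteration evaluates the smooth data once and the proximal mapping $\cO(\eps^{-1/2})$ times.
\end{proof}

This method escapes Theorem \ref{thA} because it pairs $\nabla f(x_k)$ with a multiplier computed at the displaced point $w$. The test \eqref{test} instead prescribes the multiplier as a function of $x_{k+1}$ and $z_k$.

\section{Concluding Remarks}
Under the descent inequality and in unrestricted dimension, the $\cO(\eps^{-3})$ bound of \cite{xjls} cannot be improved by changing the inner solver. Over all methods, the optimal order is $\eps^{-3/2}\delta^{-1}$ for $\eps^\alpha\le\delta\le\eps$, and it is $\eps^{-1}\delta^{-1}$ when $h$ is known. Our constants depend on $\alpha$, so the dependence on $\delta$ for fixed $\eps$ remains open. We also do not know whether the bound in Theorem \ref{thB}(ii) holds on spheres.

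\end{document}
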